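# CONSISTENT CLUSTERING AGAINST THE BEST TRAJECTORY: NEAR-LINEAR LOWER BOUNDS ON COMPETITIVE RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistent clustering maintains a good solution on changing data while introducing few new centers. An offline approximation factor can be preserved online with controlled worst-case recourse. We ask whether recourse can also be close to the minimum needed on the stream at hand. For (k, z)-clustering, including k-median and k-means, we show that it cannot. For every α > 1 and γ > 0, we construct oblivious update streams of quasipolynomial length on the real line for which one fixed set of k centers is always α-approximate. Yet every randomized online algorithm that keeps k centers and even a polylogarithmic approximation at every step introduces $k^{2-\gamma}$ centers. An exponential-time algorithm with no approximation loss nearly matches this bound. For $1<\alpha<3^z$ and a small enough approximation loss, the optimal competitive ratio on metrics and streams of polynomial size is $\Theta(k\log k)$. With $O(k)$ centers and specified facilities, we find a sharp threshold at approximation factor $(1+2\alpha^{1/z})^z$. The competitive ratio is polylogarithmic above it, and at least $k^{1-\gamma}$ below it on streams of quasipolynomial length. Finally, in general metrics, near-optimal cost rules out a polylogarithmic ratio even when it is required only in expectation. The lower bounds are unconditional and hide the fixed solution in an error-correcting code.

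## 1 INTRODUCTION

The centers of a clustering often serve as prototypes or indices that are expensive to replace. When the data change, an online algorithm must balance clustering cost against center recourse, the number of new centers introduced over time (Lattanzi & Vassilvitskii, 2017). Some streams require many replacements. Others require none, and on those one would like the algorithm to change little.

We study the (k, z)-clustering objective, which is k-median for $z=1$ and k-means for $z=2$. The benchmark is the least recourse of an α-approximate trajectory chosen with knowledge of the whole stream. The ratio of online recourse to this benchmark is the competitive ratio.

Anonymous (2027) converts any offline α-approximation into an online $(1+\varepsilon)\alpha$-approximation with k centers and controlled recourse. That paper also tests the offline benchmark, for one center and consecutive integer arrivals, and observes a competitive ratio below two. Buchbinder et al. (2025) prove a polylogarithmic competitive ratio for k-median, using extra centers and losing a constant factor in approximation. It is natural to hope for one algorithm that uses k centers, preserves approximation, and has nearly the least possible recourse on every stream.

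The difficulty is that an online algorithm must commit to one of many solutions that have been good so far. A small amount of new information can eliminate its choice, and all remaining choices may be far away. A generous approximation factor seems to offer an escape, since the algorithm can then mix solutions or delete centers to make room for repairs.

**Our contributions.** We show that this escape fails, already for integer locations on the real line. On our streams the benchmark never changes its centers. An online algorithm with k centers and a polylogarithmic approximation at every step has competitive ratio at least $k^{1-\gamma}$ on streams of quasipolynomial length. At constant approximation, the ratio is $k^{\Omega(1/\log\log k)}$ on streams of polynomial length. Thus the extra centers of Buchbinder et al. (2025) cannot be removed while keeping their every-step guarantee.

A lossless algorithm has ratio $O(k\log(fT))$ for $f$ facilities and $T$ updates, so the exponent of k is optimal. When $1<\alpha<3^z$ and the approximation loss is small, we match this upper bound within a constant factor on instances of polynomial size.

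We then determine what extra centers can buy. For $\alpha\ge2$ and small δ, a polylogarithmic ratio with $(1+\delta)k$ centers requires and permits approximation $\Theta_z(\alpha/\delta)$. With any constant multiple of k centers, the threshold in general metrics is exactly $2\alpha+1$ for k-median and $(2\sqrt\alpha+1)^2$ for k-means, for every $\alpha>1$. A separate construction gives a superpolylogarithmic lower bound when near-optimal cost is required only in expectation.

## 2 RELATED WORK

**Center recourse and consistent clustering.** For unit insertions, Fichtenberger et al. (2021) obtain constant approximation with recourse linear in k, up to factors polylogarithmic in the stream length and aspect ratio. This nearly matches the worst case for algorithms that know the future. Chan et al. (2025) obtain quality $(1+\varepsilon)\alpha^2$ from an offline solver, and Anonymous (2027) obtains $(1+\varepsilon)\alpha$ by budgeted deletion. Bhattacharya et al. (2025) bound recourse per update under insertions and deletions. None of these bounds compares with the best trajectory on the given stream.

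**Competitive recourse.** Bhattacharya et al. (2023) give logarithmically competitive algorithms for fractional packing and covering problems. Buchbinder et al. (2025), the closest earlier work, round these solutions for clustering and prove logarithmic lower bounds. Feldman et al. (2026) prove a linear lower bound for a selection problem against an adaptive adversary. Our adversary is oblivious. Our two algorithms combine known tools: weight sharing among experts (Herbster & Warmuth, 1998; Blum & Burch, 2000), filtering (Lin & Vitter, 1992), and the logarithmic method (Bentley & Saxe, 1980).

**Random solutions and codes.** Harris et al. (2019) study the loss from replacing a random center set by a fixed one that is nearly as good for every client. Our local gadgets and static rounding rule are in the spirit of their bounds. The main new step turns such a static gap into an online lower bound. It uses the decoding of Reed–Muller codes along lines, together with concatenation and the Johnson bound, as in Sudan et al. (2001). The bound for expected cost combines matching-vector constructions (Barrington et al., 1994; Grolmusz, 2000; Efremenko, 2012; Dvir & Gopi, 2016) with the partition systems of Feige (1998).

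## 3 MODEL AND MAIN RESULTS

Let $(\mathcal X,d)$ be a metric space known in advance, and let $\mathcal F\subseteq\mathcal X$ be the feasible centers. Write $f=|\mathcal F|$ when it is finite. For a weighted multiset $P$ and fixed $z\ge1$, put

$$F_P(C)=\sum_{(p,w)\in P}w\,d(p,C)^z,\qquad \mathrm{OPT}(P)=\min_{C\subseteq\mathcal F,\ 1\le|C|\le k}F_P(C).$$

A stream consists of nonempty datasets $P_0,\dots,P_T$. Unless stated otherwise, each update inserts or deletes one point of unit weight. A set $C_t$ is ρ-approximate at step $t$ if $F_{P_t}(C_t)\le\rho\,\mathrm{OPT}(P_t)$. The optimum always uses k centers, even if the algorithm may use more. Recourse is

$$\Gamma=|C_0|+\sum_{t=1}^T|C_t\setminus C_{t-1}|.$$

Let $\Gamma^\star_\alpha$ be the least recourse of a trajectory with at most k centers that is α-approximate at every step. An algorithm is $R$-competitive if $\mathbb E\Gamma\le R\,\Gamma^\star_\alpha$ on every stream. A stream is *α-static* if one set of k centers is α-approximate throughout. In that case $\Gamma^\star_\alpha\le k$.

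We say that a class of streams *forces recourse $G$ at quality ρ with $K$ centers* if the following holds for infinitely many k. There is a distribution on the class such that every online algorithm with at most $K$ centers, with probability $1-o(1)$, either fails to be ρ-approximate at some step or has $\Gamma\ge G$.

Algorithms may be randomized and computationally unbounded. Suppose that an algorithm is ρ-approximate throughout each stream with probability at least $1/2$. If α-static streams force recourse $G$, its competitive ratio is $\Omega(G/k)$. Hidden constants may depend on all parameters declared fixed.

**Theorem 3.1 (Near-linear competitive ratio on the line).** *Fix $\alpha>1$. Let demands lie in $\{1,\dots,n\}$ for a suitable $n\le2k$, and let $\mathcal F$ be either $\{1,\frac32,2,\dots,n\}$ or $\mathbb R$.*

*(a) For fixed $a,\gamma>0$, α-static streams of length $\exp((\log k)^{O(1)})$ force recourse $k^{2-\gamma}$ at quality $(\ln k)^a$ with k centers.*

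*(b) For fixed $\rho\ge1$, α-static streams of length $k^{O(1)}$ force recourse $k^{1+\Omega(1/\log\log k)}$ at quality ρ with k centers.*

*Both statements also hold for insertion-only streams of positive weighted records, with weights exponential in the stream length.*

The last sentence covers the input model of Anonymous (2027). The next theorem shows that the exponent in part (a) cannot exceed two for the finite grid.

**Theorem 3.2 (Approximation-preserving competitive recourse).**

*(a) For finite $\mathcal F$ and every $\alpha\ge1$, a randomized exponential-time online algorithm uses at most k centers, is always α-approximate, and satisfies*

$$\mathbb E\Gamma\le k\left(4+2\Gamma^\star_\alpha\ln\big(f(T+1)^2\big)\right).$$

*(b) For fixed $1<\alpha<3^z$ there is $\varepsilon>0$ such that, in metrics with $f=k^2$, α-static streams of length $k^{O(1)}$ force recourse $\Omega(k^2\log k)$ at quality $(1+\varepsilon)\alpha$ with k centers.*

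For extra centers, define $\rho^\star=(1+2\alpha^{1/z})^z$.

**Theorem 3.3 (Extra centers).** *Fix $\alpha>1$.*

*(a) For finite $\mathcal X$ and fixed $\delta,\varepsilon>0$, a deterministic algorithm uses at most $(1+\delta+\varepsilon)k$ centers, is $O(\log^2(2k)\log(2f))$-competitive, and at every step has approximation factor*

$$\Big(1+2\big(\alpha(1+1/\delta)\big)^{1/z}\Big)^z.$$

*(b) Fix $\gamma>0$. Then α-static streams of length $\exp((\log k)^{O(1)})$ force recourse $k^{2-\gamma}$ in each of the following cases:*

- *on the line, with $(1+\delta)k$ centers and quality $\rho\le(\alpha-1)/(40\delta)$, for fixed $0<\delta\le1/8$;*
- *in metrics with $O(k)$ points, specified facilities and constant aspect ratio, with $\beta k$ centers and quality ρ, for fixed $\beta\ge1$ and $\rho<\rho^\star$.*

*In both cases, α-static streams of length $k^{O(1)}$ force recourse $k^{1+\Omega(1/\log\log k)}$.*

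Call a competitive ratio *polylogarithmic* if it is polynomial in the logarithms of $|\mathcal X|$, $T$, and the aspect ratio Δ.

**Corollary 3.4 (Thresholds).** *Consider every-step approximation factors attainable on all finite metrics with a polylogarithmic ratio and unrestricted computation. For fixed $\alpha>1$ and $O(k)$ centers, their infimum is $\rho^\star$. For fixed $\alpha\ge2$ and $0<\delta\le1/8$, their infimum with $(1+\delta)k$ centers is $\Theta_z(\alpha/\delta)$.*

Table 1: Competitive ratios against $\Gamma^\star_\alpha$ for fixed $\alpha>1$. The first row is for k-median. The second assumes $\alpha<3^z$, small ε, and polynomial instance size. The $k^{1-\gamma}$ bounds use streams of quasipolynomial length.

| Source | Centers | Every-step quality | Competitive ratio |
|---|---|---|---|
| Buchbinder et al. (2025) | $(1+\delta)k$ | $O_\delta(\alpha)$ | $O_\delta(\log f\log\Delta)$ |
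| Theorem 3.2 | $k$ | $(1+\varepsilon)\alpha$ | $\Theta(k\log k)$ |
| Theorem 3.1 | $k$ | $(\ln k)^a$ | $\Omega(k^{1-\gamma})$ |
| Theorem 3.3 | $O(k)$ | below $\rho^\star$ | $\Omega(k^{1-\gamma})$ |
| Theorem 3.3 | $O(k)$ | above $\rho^\star$ | $O(\log^2k\log f)$ |

## 4 HIDING A SOLUTION IN A CODE

The lower bounds in Theorems 3.1 and 3.3 come from one combinatorial statement.

A *block system* has $N$ blocks, each with $r\ge2$ options and between one and ν clients. A client $p$ has a set $E_p\subseteq[r]$ with $|E_p|\le\pi r$, where $0<\pi\le1$. Given one option for each block, $p$ is *bad* if the option of its block lies in $E_p$.

Each client also has a neighborhood $\mathcal N(p)$ of center positions. Clients in different blocks have disjoint neighborhoods. A center set $C$ *misses* $p$ if $C\cap\mathcal N(p)=\emptyset$. For $0<\theta\le1$, it is *θ-deficient* if it misses a client in at least $\theta N$ blocks. A *request* is a set of $b$ clients from distinct blocks, and $C$ *touches* it if $C$ does not miss all of them.

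For integers $m,h\ge2$, put $\tau=\pi\theta/(32r)$, choose a prime $Q\in[mh/\tau,\,2mh/\tau]$, and set

$$w=\lceil\tau^{-2}\ln Q\rceil,\quad N=Q^mw,\quad M=h^m,\quad n_0=(Q-1)w,\quad b=\lfloor\theta n_0/8\rfloor. \tag{1}$$

**Theorem 4.1 (Hidden solution).** *For every block system with parameters (1), there are a random choice of options and a random sequence of at most $N^2(\nu+1)^{Qw}$ requests with two properties.*

*(i) Every request contains at most $4\pi b$ bad clients.*

*(ii) Consider any online algorithm that sees only the requests and answers each with a θ-deficient set. With probability at least $1-2/(mh)$, it either fails to touch some request or has recourse at least $\theta^2NM/128$.*

The hidden solution is good for almost every client of each request, while the algorithm only has to touch one. This gap permits large approximation factors.

**Proof idea.** The options encode $M$ independent symbols. Each round reveals one symbol and divides the blocks into small groups, each of which can decode that symbol. Before the round, the clients missed in a group are correlated with only a short list of local codewords. The new symbol is unlikely to agree with any of them. Every sufficiently large part of a fixed set of missed clients then contains a request that is safe for the hidden solution. The adversary issues all safe requests, so it does not need to know the algorithm's state. Appendix A gives the proof.

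## 5 CLUSTERING INSTANCES AND RECOURSE ANALYSIS

**Consecutive integers.** Divide $\{1,\dots,2rN\}$ into $N$ blocks, each consisting of $r$ adjacent pairs, and let $k=(2r-1)N$. Starting with a center at every integer, one must delete $N$ centers. Option $i$ replaces the two centers of the $i$th pair by their midpoint. All choices of options are optimal for uniform demand. Requests add weight to locations where the hidden solution has few deletions, but where the algorithm may have many.

**Hubs and private facilities.** Each block contains $r$ hubs, and an option opens one of them. Each client is at distance $A$ from most hubs and at distance one from a private facility. If only a few centers are open in the block, some client is at distance at least $2A+1$ from all of them. Taking $A$ close to $\alpha^{1/z}$ gives $\rho^\star$. Appendix B analyzes both constructions.

**Small approximation loss.** When the loss is small, cost constraints can express Boolean clauses exactly. The algorithm must then keep moving or hold a word of a code with sparse parity checks. This gives streams of polynomial length. The matching algorithm keeps a weight on every center set and moves some weight to nearby sets at each step (Appendix C).

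**Rounding with extra centers.** Theorem 3.3(a) follows a fractional trajectory with small movement. It rounds one snapshot and separately rounds the mass added since that snapshot (Appendix D).

## 6 EXPECTED ACCURACY AND THE COST OF CONSISTENCY

The preceding lower bounds require quality to hold at all steps simultaneously. Approximation preservation also fails under the weaker requirement that $\mathbb E F_{P_t}(C_t)\le\rho\,\mathrm{OPT}(P_t)$ for every stream and every $t$.

**Theorem 6.1 (Expected cost).** *Fix $\beta\ge1$ and $1\le\rho<1+(3^z-1)e^{-\beta}$. For every large $h$, there are a finite metric with specified facilities and a distribution on 1-static streams, with $\log(|\mathcal X|T)\le h^{O(\sqrt h)}$ and $\Delta\le3$, on which every online algorithm with at most $\beta k$ centers and expected quality ρ has $\mathbb E\Gamma=\Omega(2^hk)$. In particular, its competitive ratio is not polylogarithmic.*

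For k-median with k centers, this excludes every factor below $1+2/e$. That constant is also the polynomial-time threshold of the offline problem if P ≠ NP (OpenAI, 2026). Here the obstruction applies even with an exact solver.

In the construction, the hidden centers in each group share a key that lets them cover the current clients perfectly. The key depends on a fresh random symbol. Centers opened earlier almost never share it, and cover the clients no better than independent choices. Appendix E gives the proof.

## 7 CONCLUSION

Approximation can be preserved with controlled worst-case recourse, but in general not with recourse close to the optimum for each stream. With k centers and quality at every step, knowing the future can save a factor of nearly k, even on the line. With $O(k)$ centers, the advantage in general metrics becomes polylogarithmic just above $\rho^\star$. We make no polynomial-time claim for the upper bounds. We also leave open whether the near-linear bound for large approximation factors holds on streams of polynomial length.

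## A HIDDEN-SOLUTION CONSTRUCTION AND PROOF

Since $Q\ge4/\tau\ge256/\theta$, the parameters in (1) satisfy

$$\theta n_0/16\le b\le\theta n_0/8,\qquad m(h-1)\le\tau(Q-1),\qquad w\le\theta N/4. \tag{2}$$

**Inner code.** Fix words $c_a\in[r]^w$, one for each $a\in\mathbb F_Q$, such that any two agree in at most $(1/r+\tau)w$ positions. Such words exist. By Hoeffding's inequality, two independent uniform words violate the condition with probability at most $e^{-2\tau^2w}\le Q^{-2}$, and there are fewer than $Q^2$ pairs.

**Hidden options.** Fix $H\subseteq\mathbb F_Q$ of size $h$, and list $H^m$ as $x_1,\dots,x_M$. Draw independent uniform symbols $\xi_1,\dots,\xi_M\in\mathbb F_Q$. Let $g^\star$ be the polynomial of degree less than $h$ in each variable with $g^\star(x_t)=\xi_t$ for all $t$. Index the blocks by $(x,j)\in\mathbb F_Q^m\times[w]$. Block $(x,j)$ receives option $c_{g^\star(x)}(j)$.

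**Requests.** Round $t$ uses the lines through $x_t$. Fix a parametrization $x_t+\lambda v$ of each. Its *blocks* are the $n_0$ blocks $(x_t+\lambda v,j)$ with $\lambda\ne0$. Different lines through $x_t$ have disjoint blocks.

A *view* on a line is a univariate polynomial $g$ of degree at most $m(h-1)$. It assigns option $c_{g(\lambda)}(j)$ to block $(x_t+\lambda v,j)$. A request within the blocks of a line is *safe* if every view with $g(0)=\xi_t$ makes at most $4\pi b$ of its clients bad.

Round $t$ issues all safe requests on all lines through $x_t$, in a fixed order. These requests depend only on $t$ and $\xi_t$.

**Lemma A.1 (Short lists).** *Let $Y$ consist of $2b$ clients in distinct blocks of one line. At most $1/(2\tau)$ views make more than $4\pi b$ clients of $Y$ bad.*

*Proof.* Use vectors indexed by pairs $(B,i)$, where $B$ is a block of the line and $i\in[r]$. For a view $g$, set

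$$v_g(B,i)=\mathbf 1[g\text{ assigns }i\text{ to }B]-1/r.$$

A block contributes $1-1/r$ to $\langle v_g,v_{g'}\rangle$ if the two options agree, and $-1/r$ otherwise. Thus $\|v_g\|^2\le n_0$.

Distinct views agree at no more than $m(h-1)$ values of λ. Each such value contributes at most $w$, and every other value contributes at most $\tau w$. By (2), $\langle v_g,v_{g'}\rangle\le2\tau n_0$ for $g\ne g'$.

Let $u(B,i)=1$ if $B$ contains a client $p\in Y$ with $i\in E_p$, and let $u(B,i)=0$ otherwise. Then $\|u\|^2\le2\pi rb$. Every view counted by the lemma satisfies $\langle u,v_g\rangle>4\pi b-2\pi b$. If there are $L\ge1$ such views, Cauchy–Schwarz applied to their sum gives

$$(2\pi bL)^2\le2\pi rb\,(Ln_0+2\tau n_0L^2).$$

Hence $(2\pi b/r-2\tau n_0)L\le n_0$. By (2), $2\pi b/r\ge4\tau n_0$, so $L\le1/(2\tau)$. □

*Proof of Theorem 4.1.* The restriction of $g^\star$ to a line through $x_t$ is a view with value $\xi_t$ at zero. This proves (i). There are at most $MQ^m(\nu+1)^{n_0}\le N^2(\nu+1)^{Qw}$ requests.

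For (ii), fix the algorithm's random bits and condition on $\xi_1,\dots,\xi_{t-1}$. This fixes its last answer $C$ before round $t$, where $C=\emptyset$ if there is none. The symbol $\xi_t$ is still uniform.

Call a block *missed* if $C$ misses one of its clients. Call a line through $x_t$ *rich* if it has at least $2b$ missed blocks. There are at least $\theta N$ missed blocks. By (2), at most $\theta N/4$ lie over $x_t$, and at most $\theta N/4$ lie on lines that are not rich. Therefore at least $\theta N/(2n_0)$ lines are rich.

On each rich line, fix a set $Y$ of $2b$ missed clients in distinct blocks, without looking at $\xi_t$. Call the line *exposed* if no view counted by Lemma A.1 for $Y$ has $g(0)=\xi_t$. A rich line is unexposed with probability at most $1/(2\tau Q)\le1/(2mh)$.

Call the round *costly* if at least half of the rich lines are exposed. By Markov's inequality, a round fails to be costly with probability at most $1/(mh)$. A second application shows that at least $M/2$ rounds are costly with probability at least $1-2/(mh)$.

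Suppose the algorithm touches every request, and consider an exposed line. Every $b$-subset of $Y$ is safe, so it is requested in this round. If $b$ clients of $Y$ were missed throughout the round, their request would be untouched. Hence more than $b$ neighborhoods of clients in $Y$ receive a center during the round.

These neighborhoods contain no center of $C$ and are disjoint, also across different lines. A costly round therefore has recourse at least

$$b\cdot\frac{\theta N}{4n_0}\ge\frac{\theta^2N}{64}.$$

Summing over $M/2$ rounds proves (ii). □

**Lemma A.2 (Parameters).** *Let $N\le k\le2rN$ and $m\to\infty$.*

*(a) Suppose $r,\nu,1/\pi,1/\theta\le m^{c_0}$ for a constant $c_0$. For fixed $\gamma>0$, take $h=m^c$ with a sufficiently large integer constant $c$. Then $\ln k=\Theta(m\ln m)$, there are $\exp((\log k)^{O(1)})$ requests, and the recourse bound in Theorem 4.1 is at least $k^{2-\gamma}$.*

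*(b) Suppose $r,\nu,\pi,\theta$ are fixed, and take $h=2$. Then there are $k^{O(1)}$ requests, and the recourse bound is $k^{1+\Omega(1/\log\log k)}$.*

*Proof.* In (a), we have $m\le Q\le64m^{c+1+3c_0}$ and $w=m^{O(1)}$. Thus

$$m\ln m\le\ln k\le(c+1+3c_0+o(1))\,m\ln m,\qquad \ln M=cm\ln m.$$

The recourse bound is $kM/m^{O(1)}$. It exceeds $k^{2-\gamma}$ for large $m$ once $c/(c+1+3c_0)>1-\gamma$. The number of requests is $\exp(m^{O(1)})$.

In (b), we have $Q=\Theta(m)$, $w=\Theta(\log m)$, and $\ln k=\Theta(m\ln m)$. Hence $Qw=O(\log k)$. The recourse bound is $\Omega(k2^m)$, and $m=\Theta(\log k/\log\log k)$. □

## B LOWER BOUNDS ON THE LINE AND WITH EXTRA CENTERS

Each construction turns requests into updates online and designates one step for each request. The outputs at these steps form an algorithm for Theorem 4.1. Omitting the intermediate outputs cannot increase recourse.

### B.1 Consecutive integers

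Use the blocks and options of Section 5, with $n=2rN$ and $k=n-N$. A choice of options gives k centers. A client is bad if its pair is merged. Bad clients cost $2^{-z}$ per unit weight and other clients cost zero. Thus $\pi=1/r$ and $\nu=2r$.

Put $\mathcal N(p)=(p-\frac12,p+\frac12)$. A missed client costs at least $2^{-z}$ per unit weight. Any set of at most $k+N/2$ centers misses at least $N/2$ clients, so it is θ-deficient for $\theta=1/(4r)$.

The initial dataset, called the *background*, has unit weight at each of $1,\dots,n$. Every choice of options has background cost $U=2^{1-z}N$.

This cost is optimal. Consider a cluster of $j\ge2$ distinct integers. The two nearest to its center cost at least $2^{1-z}$ together, by convexity. Each remaining integer is at distance at least one. The cluster therefore costs at least $(j-1)2^{1-z}$, and summing over at most k clusters gives at least $U$.

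**Unit updates.** For each request, insert

$$W=\lfloor(\alpha-1)rN/(2b)\rfloor$$

copies of each of its clients, and then delete them. The designated step is the last insertion. Note that $W\to\infty$, because $N/b\ge Q^{m-1}$. Each request takes $O(k)$ updates.

At every step the optimum is at least $U$, and the hidden solution costs at most

$$U+(4b/r)W2^{-z}\le\alpha U.$$

The stream is therefore α-static. At a designated step the optimum equals $U$, since each block has a pair with no requested client. An output that does not touch the request costs at least

$$bW2^{-z}=(1-o(1))(\alpha-1)rU/4.$$

For large $m$, every ρ-approximate output consequently touches the request if

$$\rho\le(\alpha-1)r/5. \tag{3}$$

**Weighted insertions.** Put $\eta=(\alpha-1)/3$ and keep a level $u$, initially one. A *sweep* inserts weight $\eta u$ at each integer and then multiplies $u$ by $1+\eta$. Before each request, perform $\lceil\log_{1+\eta}2\rceil$ sweeps. Then insert weight $u\eta rN/(2b)$ at each requested client. The last of these insertions is the designated step. Again each request takes $O(k)$ updates.

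The hidden solution pays at most $(1+\eta)uU$ for the background and the sweeps. It pays at most $\eta u'U$ for a request issued at level $u'$. The level at least doubles between requests, so its total cost is at most $(1+3\eta)uU=\alpha uU$.

The optimum is always at least $uU$. Hence the stream is α-static, and the optimum is at most $\alpha uU$. An untouched request costs at least $\eta ruU/4$. Every ρ-approximate output therefore touches the request if

$$\rho<(\alpha-1)r/(12\alpha). \tag{4}$$

*Proof of Theorem 3.1.* For (a), take $r=m^{\lceil2a\rceil}$ and apply Lemma A.2(a). Since $\ln k=\Theta(m\ln m)$, we have $(\ln k)^a=o(r)$. Thus (3) and (4) hold for large $m$, and Theorem 4.1 applies. For (b), take a constant $r\ge2$ satisfying (3) and (4), and apply Lemma A.2(b). □

*Proof of the first case of Theorem 3.3(b).* Take $r=\lfloor1/(4\delta)\rfloor$. Then $r\ge2$, $r\ge1/(8\delta)$, and $\delta k\le N/2$. The assumption on ρ implies (3). Apply Theorem 4.1 with each part of Lemma A.2. □

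### B.2 Hubs and private facilities

*Proof of the second case of Theorem 3.3(b).* Choose $A$ with $1\le A<\alpha^{1/z}$ and $(2A+1)^z>\rho$. Put $s=\lceil2\beta\rceil$. Choose a constant $r>2s$ such that $\pi=s/r$ satisfies

$$A^z(1+8\pi3^z)\le\alpha.$$

A block has hub facilities $o_1,\dots,o_r$. For each $E\subseteq[r]$ with $|E|\le s$, it also has a client $p_E$ and a private facility $q_E$. Join $p_E$ to $q_E$ by an edge of length one, and to each $o_i$ with $i\notin E$ by an edge of length $A$. The shortest-path distances satisfy

$$d(p_E,o_i)=3A\ \ (i\in E),\qquad d(p_E,q_{E'})=2A+1\ \ (E'\ne E).$$

A block has diameter at most $4A$. Give points in different blocks distance $4A$, which defines a metric, and set $k=N$.

Option $i$ opens $o_i$, and $p_E$ is bad if $i\in E$. Let $\mathcal N(p_E)=\{q_E\}\cup\{o_i:i\notin E\}$. A missed client is at distance at least $2A+1$ from all centers.

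Suppose a block contains fewer than $s$ centers, and let $O$ index its open hubs. There are more than $s$ sets $E=O\cup\{i\}$ with $i\notin O$. For one of them $q_E$ is closed, so $p_E$ is missed. With at most $\beta k$ centers, at most half of the blocks contain $s$ or more. Every output is thus $\frac12$-deficient.

Start with $b$ copies of one client $p_\emptyset$, which is never bad. For each request, insert its clients and then delete the preceding dataset. The last deletion is the designated step.

Every dataset $P$ has at least $b$ points, of which at most $8\pi b$ are bad. The hidden solution costs at most $A^z(|P|+8\pi3^zb)\le\alpha|P|$, whereas $\mathrm{OPT}(P)\ge|P|$. So the stream is α-static.

At a designated step, the private facilities achieve cost $b$. An untouched request costs at least $(2A+1)^zb>\rho b$. Theorem 4.1 and Lemma A.2 complete the proof. □

## C TIGHT BOUNDS FOR SMALL APPROXIMATION LOSS

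*Proof of Theorem 3.2(a).* Keep weights on all subsets of $\mathcal F$ of size at most k. Initially $w_{-1}$ is one on the empty set and zero elsewhere. At step $t$, put $\eta_t=1/(f(t+1)^2)$ and define

$$w'_t(C)=\sum_{C'}w_{t-1}(C')\,\eta_t^{|C\triangle C'|},\qquad w_t(C)=w'_t(C)\,\mathbf 1[C\text{ is α-approximate at step }t].$$

The empty set is not α-approximate. Let $Z'_t,Z_t$ be the total weights, and let $\mu'_t,\mu_t$ be the normalized distributions. The algorithm keeps $C_t\sim\mu_t$ by maximally coupling consecutive distributions. Every output is α-approximate, and the expected recourse at step $t$ is at most $k\,d_{\rm TV}(\mu_{t-1},\mu_t)$.

We have $w'_t\ge w_{t-1}$ pointwise and $Z'_t\le(1+\eta_t)^fZ_{t-1}$. Also, $\mu_t$ is obtained from $\mu'_t$ by conditioning. Hence

$$d_{\rm TV}(\mu_{t-1},\mu'_t)\le\ln\frac{Z'_t}{Z_{t-1}}\le\frac1{(t+1)^2},\qquad d_{\rm TV}(\mu'_t,\mu_t)\le\ln\frac{Z'_t}{Z_t}\le\frac1{(t+1)^2}+\ln\frac{Z_{t-1}}{Z_t}.$$

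Summing gives $\mathbb E\Gamma\le k(4+\ln(1/Z_T))$. The symmetric differences along an optimal trajectory, starting from the empty set, total at most $2\Gamma^\star_\alpha$. This trajectory alone contributes at least $\eta_T^{2\Gamma^\star_\alpha}$ to $Z_T$, which proves the bound. □

*Proof of Theorem 3.2(b).* We use the following result of Gallager (1963). There is $0<c<1$ such that, for every large $n$ divisible by six, some binary linear code of length $n$ and distance at least $cn$ is defined by $n/2$ parity checks on six coordinates each.

Take $k=2^\ell$ with $6\mid\ell$, and let $n=k\ell$. Draw a uniform codeword. The code has dimension at least $n/2$, so there are $n/2$ fixed coordinates whose values $\xi_1,\dots,\xi_{n/2}$ are independent and uniform.

Divide the coordinates into k blocks of size ℓ. A block has one facility for each assignment to its coordinates, so $f=k^2$. It has one client for each literal, at distance one from the facilities that satisfy the literal and three from the others. It also has a neutral client at distance one from all its facilities. Other distances within a block are two, and distances between blocks are $k^2$. This is a metric. The initial dataset consists of the k neutral clients.

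Define

$$\phi(x)=1+(3^z-1)\frac{x}{1+x},\qquad \kappa=\frac{\alpha-1}{3^z-\alpha},\qquad W=\lfloor\kappa k/5\rfloor.$$

Then φ is strictly increasing and $\phi(\kappa)=\alpha$. Fix $\varepsilon>0$ with $(1+\varepsilon)\alpha<\phi(6\kappa/5)$.

Each parity check is a conjunction of 32 clauses of six literals. The list for round $t$ contains all these clauses. It also contains one clause made of six copies of the literal asserting the value $\xi_t$. The round makes k passes through its list. A clause is presented by inserting $W$ copies of each of its six literals and then deleting them. The stream has length $k^{O(1)}$.

When $j$ literal copies are present, the optimum is $k+j=O(k)$. For large k, a $(1+\varepsilon)\alpha$-approximate output must therefore have exactly one center in each block, and so it represents a word in $\{0,1\}^n$. A word that falsifies $j'$ of the copies has approximation factor

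$$1+(3^z-1)\frac{j'}{k+j}\le\phi(j'/k).$$

The hidden codeword has $j'\le5W\le\kappa k$, so the stream is α-static. A word that falsifies a fully inserted clause has factor $\phi(6W/k)$, which exceeds $(1+\varepsilon)\alpha$ for large k.

Let $x$ be the algorithm's word before round $t$, defined arbitrarily if the algorithm has already failed. At most one codeword is at distance less than $cn/2$ from $x$. With conditional probability at least $1/2$, no codeword that close has the newly revealed value $\xi_t$. Call such a round costly.

Suppose the algorithm never fails, and consider a costly round. If every pass contains a change, the round has recourse at least k. Otherwise one word satisfies the entire list. It is a codeword with the revealed value, so it differs from $x$ in at least $cn/(2\ell)=ck/2$ blocks. In either case the round has recourse at least $ck/2$.

By Azuma's inequality, at least $n/8$ rounds are costly with probability $1-o(1)$. Their total recourse is $\Omega(nk)=\Omega(k^2\log k)$. □

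## D ROUNDING WITH EXTRA CENTERS

We use the following theorem of Bhattacharya et al. (2023). Let nonempty bodies $\{y\in\mathbb R^f_+:A_ty\ge1,\ B_ty\le1\}$ arrive online, where the matrices are nonnegative. For $0<\eta\le1$, a deterministic algorithm maintains $y_t\ge0$ with $A_ty_t\ge1$ and $B_ty_t\le1+\eta$. Its total $\ell_1$ movement from the origin is $O(\eta^{-1}\log(2f/\eta))$ times that of the best trajectory in the bodies.

Write $e_p=d(p,\mathcal F)$, and let $B(p,R)$ be the set of facilities within distance $R$ of $p$.

**Lemma D.1 (Filtering).** *For $x\in\mathbb R_+^{\mathcal F}$ and $\lambda>0$, there is a set $S(x,\lambda)$ of at most $\|x\|_1/\lambda$ facilities such that, for all $p\in\mathcal X$ and $R\ge0$,*

$$x(B(p,R))\ge\lambda\quad\Longrightarrow\quad d(p,S(x,\lambda))\le2R+e_p.$$

*Proof.* If $\|x\|_1<\lambda$, take the empty set. Otherwise let $R_p$ be the least radius whose ball has mass at least λ. Scan the points in increasing order of $R_p+e_p$. Select $p$ if $B(p,R_p)$ is disjoint from all previously selected balls, and open its nearest facility. Disjointness gives the size bound. The ball of any point $p$ meets that of a selected point $q$ scanned no later, so

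$$d(p,S(x,\lambda))\le R_p+R_q+e_q\le2R_p+e_p.\qquad\square$$

*Proof of Theorem 3.3(a).* Let $\mathrm{LP}_t(y)$ be the least cost of fractionally assigning $P_t$ when each client may send at most a fraction $y_a$ of its weight to facility $a$. The set $\{y\ge0:\mathrm{LP}_t(y)\le\alpha\,\mathrm{OPT}(P_t)\}$ is an upward-closed polyhedron, so it is described by covering constraints. Add the packing constraint $\|y\|_1\le k$.

The benchmark trajectory lies in these bodies and moves at most $2\Gamma^\star_\alpha$. For a constant η chosen below, the cited theorem gives $y_t$, with $y_{-1}=0$, such that

$$\mathrm{LP}_t(y_t)\le\alpha\,\mathrm{OPT}(P_t),\qquad\|y_t\|_1\le(1+\eta)k,\qquad D:=\sum_t\|y_t-y_{t-1}\|_1=O(\log(2f))\,\Gamma^\star_\alpha.$$

Put $\lambda=1/(1+\delta)$ and $J=1+\lfloor\log_2k\rfloor$, and require $\eta<\lambda/4$. The rounding works in epochs. In an epoch that began at step $s$, let

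$$x=\sum_{s<i\le t}(y_i-y_{i-1})^+,$$

so that $y_t\le y_s+x$. If $\|x\|_1>\eta^2k/J$, start a new epoch at step $t$.

Cut $x$, in order of arrival, into pieces of mass η and a remainder of mass less than η. There are at most k pieces. Group consecutive pieces as in a binary counter, which gives at most $J$ groups. Output the union of $S(y_s,\lambda-2\eta)$ and the sets $S(x',\eta/J)$, where $x'$ ranges over the sums of the groups.

*Size.* The output has at most $(1+\eta)k/(\lambda-2\eta)+\eta k$ centers. This is at most $(1+\delta+\varepsilon)k$ for sufficiently small η.

*Quality.* Let $R_p$ be the least radius with $y_t(B(p,R_p))\ge\lambda$. This ball has $y_s$-mass at least $\lambda-2\eta$, or it has mass at least $\eta/J$ in some group. In either case, Lemma D.1 gives $d(p,C_t)\le2R_p+e_p$.

At least a $1-\lambda$ fraction of the assignment of $p$ travels distance $R_p$ or more. Therefore

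$$\sum_{(p,w)\in P_t}wR_p^z\le(1+1/\delta)\,\alpha\,\mathrm{OPT}(P_t),\qquad \sum_{(p,w)\in P_t}we_p^z\le\mathrm{OPT}(P_t).$$

Minkowski's inequality gives the claimed factor.

*Recourse.* A piece belongs to at most $J$ groups over time, and each group introduces at most $J$ centers per piece. This costs at most $J^2D/\eta$ in total. Each restart introduces $O(k)$ centers and follows movement at least $\eta^2k/J$. The first snapshot introduces $O(\|y_0\|_1)=O(D)$ centers. Thus $\Gamma=O(J^2D)$. □

*Proof of Corollary 3.4.* The factor in Theorem 3.3(a) tends to $\rho^\star$ as $\delta\to\infty$. Applying that theorem with both parameters equal to $\delta/2$ gives $(1+\delta)k$ centers and factor at most $3^z\alpha(1+2/\delta)$. The two lower bounds follow from Theorem 3.3(b), using the finite grid on the line and $\alpha-1\ge\alpha/2$. In those instances, the logarithms of $|\mathcal X|$, $T$, and Δ are polylogarithmic in k. □

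## E PROOF OF THE EXPECTED-COST BOUND

*Proof of Theorem 6.1.* Choose an odd prime $L$, and then a finite field $\mathbb K$ of characteristic two that contains a primitive $L$th root of unity ω. Take both large enough that

$$\zeta:=(1-1/L)^{\beta L}-\frac{L^2}{|\mathbb K|}-\frac{\rho-1}{3^z-1}>0.$$

**Two small vector spaces.** Let $I=\{0,1\}^h$, with Hamming distance $|s-t|$. Let $a$ and $b$ be the least powers of 2 and of $L$, respectively, that exceed $\sqrt h$. For $t\in I$, define $E_t\in\mathbb K^I$ and $G_t\in\mathbb F_L^I$ by

$$E_t(s)=\mathbf 1\big[a\text{ divides }|s-t|\big],\qquad G_t(s)=\mathbf 1\big[b\text{ does not divide }|s-t|\big].$$

Then $E_t(s)=E_s(t)$, $E_t(t)=1$, $G_t(t)=0$, and $G_t\ne0$. Since $a$ and $b$ are coprime and $ab>h$,

$$s\ne t\text{ and }E_t(s)=1\quad\Longrightarrow\quad G_t(s)=1. \tag{5}$$

For a prime $p$ and $y\in\{0,1\}^h$, Lucas's theorem gives

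$$\mathbf 1\big[p^i\text{ divides }|y|\big]\equiv\prod_{0\le j<i}\left(1-\binom{|y|}{p^j}^{p-1}\right)\pmod p.$$

The right side is a polynomial in $y$ of degree less than $p^i$. Hence $E_t$ and $G_t$ are polynomials in $s$ of degree at most $L\sqrt h$ over their respective fields. The spaces $\Sigma=\mathrm{span}\{E_t\}$ and $V=\mathrm{span}\{G_t\}$ therefore have dimension $h^{O(\sqrt h)}$.

**Facilities and keys.** Put $\mathcal F=V\times\Sigma$ and $k=|V|$. Draw independent uniform $\xi_t\in\mathbb K$ for $t\in I$. For each $v\in V$, the hidden solution opens $(v,x_v)$, where

$$x_v=\sum_{s\in I}\xi_s\,\omega^{v(s)}E_s.$$

For each $t$, partition $V$ into $k/L$ cosets $\{v+jG_t:j\in\mathbb F_L\}$, with fixed representatives $v$. The facility $(v+jG_t,x)$ belongs to this coset and has *position* $j$. For a symbol ξ, its *key* is

$$\omega^{-j}\big(x(t)-\xi\,\omega^{v(t)}\big).$$

By (5),

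$$x_{v+jG_t}(t)=\xi_t\omega^{v(t)}+\omega^j\sum_{s\ne t}\xi_s\omega^{v(s)}E_t(s).$$

Thus, for $\xi=\xi_t$, the $L$ hidden facilities of a coset have the same key. In contrast, two fixed facilities at different positions of a coset have the same key for exactly one value of ξ, because the coefficients of ξ differ.

**Clients and stream.** Create a client for each choice of $t$, symbol ξ, coset for $t$, and function $\varphi:\mathbb K\to\mathbb F_L$. A facility *covers* this client if it belongs to the coset and φ maps its key to its position. Add a neutral client covered by all facilities. A client is at distance one from the facilities that cover it and three from the others. All remaining distances are two.

Start with the neutral client and process $t\in I$ in a fixed order. Round $t$ inserts all clients with parameters $(t,\xi_t)$ and then deletes the preceding dataset. The hidden facilities of a coset share a key and occupy every position, so they cover all its inserted clients. The stream is therefore 1-static. The dimension bounds give $\log(|\mathcal X|T)\le h^{O(\sqrt h)}$.

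**Recourse.** The output $C$ before round $t$ is independent of $\xi_t$. Condition on $C$, and suppose it has $c$ facilities in a coset. With probability at least $1-c^2/|\mathbb K|$, no two of them at different positions share a key. In that event, they leave at least a $(1-1/L)^c$ fraction of the coset's inserted clients uncovered.

We have $c^2(1-1/L)^c\le L^2$, and the average of $c$ over cosets is at most $\beta L$. By convexity, the expected fraction of the new clients that $C$ leaves uncovered is at least $(1-1/L)^{\beta L}-L^2/|\mathbb K|$.

At the end of the round, expected quality ρ permits an expected uncovered fraction of at most $(\rho-1)/(3^z-1)$. Each new center covers these clients in only one coset, so it reduces the fraction by at most $L/k$. The expected recourse of the round is therefore at least $\zeta k/L$. Summing over the $2^h$ rounds gives $\mathbb E\Gamma=\Omega(2^hk)$.

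Finally, $2^h$ grows faster than every fixed power of $h^{O(\sqrt h)}$, so the competitive ratio is not polylogarithmic. □
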